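\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\reg}{\mathrm{regret}}
\newcommand{\MM}{\mathcal{R}^*}

\title{Optimal Regret for Online Learning and Matching\\ under Arbitrary Arrival Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online store with limited stock has to learn what its customers buy while it sells to them, and the mix of customers changes through the day. We determine how much revenue this learning must cost. Customers of $m$ types arrive as Poisson processes with arbitrary time-varying rates, each is offered one of $n$ items, and the purchase probabilities are unknown. We define an explicit number $H$ from the cumulative rates and prove that, for every choice of rates, the minimax regret is of order $H$, with constants that depend only on $m$ and $n$. There is no logarithmic factor and no assumption of smoothness, non-degeneracy or large budgets. The algorithm needs only the expected total number of customers of each type. When the rates are known and $n\ge3$, our bounds match up to $\sqrt n$ and logarithmic factors for any number of types. For a fixed traffic profile with $T$ expected customers, we obtain necessary and sufficient conditions for regret $o(T)$ and for regret $\Theta(\sqrt T)$.
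\end{abstract}

\noindent\textbf{Key words.} online matching, resource allocation, bandits with knapsacks, non-stationary arrivals, minimax regret

\smallskip
\noindent\textbf{AMS subject classifications.} 90B05, 90B50, 68W27, 62C20

\section{Introduction}

A platform that recommends a product does two things at once. It may use up a unit of stock, and it learns something about the type of customer it is serving. The two effects interact most strongly when different types shop at different times. Whether a scarce item should go to a morning customer depends on how much the evening customers will want it, and in the morning few of them have been seen.

If the purchase probabilities are known, a linear program gives a nearly optimal allocation. Boskovic, Chen, Kufel and Zhou \cite{BCKZ} studied the online problem, in which the probabilities must be learned. For $T$ stationary Poisson arrivals they show that the average regret, measured in dual objective values, tends to zero. Their argument gives a total of $O(\sqrt{T\log T})$ \cite[Theorem 3.2]{BCKZ}. For known, slowly varying rates they cut time into nearly stationary segments. Within one segment, they bound the limiting average regret by a multiple of the tolerance $\delta$ used to make the cuts \cite[Theorem 4.4]{BCKZ}. That bound allows regret linear in $T$, and it does not address how stock should be divided among segments.

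In this paper we find the optimal order of regret for every family of rates. We measure regret in collected revenue, against the offline optimum for the whole time span. Let $N_j(t)$ be the expected number of type-$j$ arrivals by time $t$, let $N_j$ be the expected total, and put
\[
H=\max_t\ \max\Big\{\sum_j p_jN_j(t)\ :\ p\in[0,1]^m,\ \sum_j p_jN_j\le\sum_j\frac{N_j}{\sqrt{1+N_j(t)}}\Big\}.
\]
Our main result, Theorem~\ref{thm:main}, is that the minimax regret is $\Theta(H)$ for fixed $m$ and $n$. One algorithm attains this for all rates, given only the totals $N_j$. In particular, if the rates lie between two positive multiples of $T$, the regret is $\Theta(\sqrt T)$ however irregular they are. Thus both the logarithm and the term proportional to $\delta$ disappear.

Section~\ref{sec:background} reviews earlier work. Section~\ref{sec:alg} gives an algorithm for known rates, and Section~\ref{sec:unknown} adapts it to known totals. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:examples} combines the bounds and works out examples, and Sections~\ref{sec:conclusion} and~\ref{sec:future} discuss what remains open.

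\section{Background}\label{sec:background}

We first fix the benchmark and then describe what is known about approaching it online. Below, $C$ and $c$ are positive absolute constants that may change from line to line, $\|\cdot\|_p$ is the $L^p$ norm of a random variable, and inequalities between matrices are entrywise. Appendix~\ref{app} lists the recurring symbols.

\subsection{Offline Problem}

There are $n\ge2$ items and $m\ge1$ customer types. Item $i$ has reward $r_i\in[0,1]$ and stock $b_i\in\{0,1,2,\dots\}\cup\{\infty\}$. A type-$j$ customer who is offered item $i$ buys it with probability $P_{ij}\in[0,1]$. The expected number of type-$j$ customers is $N_j>0$, and $T=\sum_jN_j\ge1$.

A \emph{plan} is a matrix $x\ge0$ with $\sum_ix_{ij}=N_j$ for each $j$. Define
\begin{equation}\label{eq:offline}
F(x)=\sum_i r_i\min\Big\{b_i,\sum_jP_{ij}x_{ij}\Big\},\qquad \OPT=\max_xF(x),\qquad \Delta(x)=\OPT-F(x).
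\end{equation}
The function $\Delta$ is convex, and we write $x^*$ for an optimal plan. The value $\OPT$ is that of the offline program of \cite{BCKZ} without its regularization term, when a customer may be offered nothing. Applying $F$ to an algorithm's expected numbers of offers shows that its expected revenue is at most $\OPT$, even if it knows $P$.

\subsection{Online Stationary Problem}

With constant rates, the problem is a contextual bandit with knapsacks. General algorithms for that model have regret of order $\sqrt T$ up to logarithms when budgets are proportional to $T$ \cite{BLS,ADL}. Smaller, instance-dependent bounds are known under non-degeneracy and richer feedback \cite{Chen}.

The regret in \cite{BCKZ} compares a dual objective, evaluated at the algorithm's estimates, with the offline optimum. It does not by itself control revenue, since understating $P$ can make it negative. We therefore compare the offline optimum with the revenue actually collected under hard stock limits, as the experiments in \cite[Section 5.1]{BCKZ} also do.

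\subsection{Online Non-stationary Problem}

For adversarial arrivals, Cheung, Ma, Simchi-Levi and Wang \cite{CMSW} obtain a constant fraction of the optimum, less a learning term. Other guarantees depend on a variation budget \cite{LJL}, use a benchmark that spends evenly over time \cite{SZSF}, or let the volume of demand vary while its composition stays fixed \cite{LC}.

Two further papers are closest to ours. Zhang, Qin and Chou \cite{ZQC} assume known totals and unknown purchase probabilities. They prove square-root regret, up to logarithms, for nearly stationary arrivals, and a constant competitive ratio otherwise. Feng, Jiang and Wang \cite{FJW} study accept-or-reject decisions with known consumption and observed rewards, given one historical sample per period. When the samples reveal only types, they show that sublinear regret is impossible in general, and they obtain polylogarithmic regret under a lower bound on the arrival probabilities and regular reward densities. Neither paper determines the optimal regret as a function of the rates.

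Several of our tools are borrowed. Re-solving the remaining problem is standard in revenue management \cite{JK}. Exploring so as to cover every nearly optimal policy, with an induction over epochs, comes from contextual bandits \cite{Monster,ADL,SX}. Suppressing small coordinates of a fluid solution is the idea behind the constant-regret policies of \cite{BW,VBG} for known distributions. We use a soft version of it that leaves room for exploration. Our peeling argument is in the spirit of \cite{AB}. The lower bound combines the choice between spending and saving familiar from \cite{ISSS} with the moment matching of \cite{LNS,CL}.

\section{Online Re-solving Algorithm}\label{sec:alg}

In this section the rates are known. The algorithm re-solves the remaining problem whenever the uncertainty about total demand has halved, and eventually commits to one plan.

\subsection{Mathematical Formulation}

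The time span is $[0,1]$. The types arrive as independent Poisson processes with integrable rates $\lambda_j\ge0$, and $N_j(t)=\int_0^t\lambda_j(s)\,ds$, so $N_j=N_j(1)$. The platform knows $r$ and $b$. It sees each customer's type, offers at most one item that is in stock, and observes whether that item is bought. Purchase decisions are independent across customers.

\begin{definition}
The regret of an algorithm is $\reg=\OPT-\E[\text{revenue}]$. The minimax regret of the rates $\lambda$ is $\MM(\lambda)=\inf\sup_{r,b,P}\reg$, where the infimum is over algorithms that are told $\lambda$, $r$ and $b$.
\end{definition}

For use in Section~\ref{sec:unknown}, this section also covers a \emph{fixed sequence} of customers who arrive at distinct deterministic times in $(0,1]$. In that case $N_j(t)$ is the number of type-$j$ arrivals in $[0,t]$. In both models define
\[
v_j(t)=\frac{N_j}{\sqrt{1+N_j(t)}},\qquad U(t)=\sum_jv_j(t).
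\]
By time $t$ the preferences of type $j$ can be learned to accuracy about $(1+N_j(t))^{-1/2}$, so $U(t)$ measures the uncertainty in total demand. Next let
\begin{equation}\label{eq:h}
\begin{aligned}
h(t)&=\max\Big\{\sum_jp_jN_j(t):p\in[0,1]^m,\ \sum_jp_jN_j\le U(t)\Big\}\\
&=\min_{\alpha\ge0}\Big\{\alpha U(t)+\sum_j\big(N_j(t)-\alpha N_j\big)_+\Big\},
\end{aligned}
\end{equation}
where the equality is linear programming duality. In the first expression, $p$ describes a demand that is no larger in total than the current uncertainty, and $h(t)$ is how much of such a demand can already have arrived. Put $H(t)=\max_{s\le t}h(s)$ and $H=H(1)$. We have $U(0)=T$, $h(0)=0$ and
\begin{equation}\label{eq:basic}
h(t)\le U(t),\qquad H\ge h(1)=U(1)\ge\sqrt{T/2}.
\end{equation}
In the Poisson model $U$ and $h$ are continuous. In a fixed sequence, one arrival divides $U$ by at most $\sqrt2$ and raises $h$ by at most $1$.

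\subsection{Time Segmentation}

Let $U_\ell=2^{-\ell}T$, and define
\[
\tau^*=\min\{t:U(t)\le512H(t)\},\qquad L=\min\{\ell\ge0:U_\ell\le U(\tau^*)\}.
\]
The time $\tau^*$ exists by \eqref{eq:basic}. Since $H(\tau^*)>0$, we have $U(\tau^*)<T$ and $L\ge1$. Set
\[
\tau_\ell=\min\{t:U(t)\le U_\ell\}\quad(0\le\ell<L),\qquad \tau_L=\tau^*,\qquad\tau_{L+1}=1.
\]
These times are deterministic and nondecreasing. Each can be recognized when it occurs, from the totals and the functions $N_j(\cdot)$ up to that time. Segment $\ell$ is the possibly empty interval $(\tau_\ell,\tau_{\ell+1}]$. We write
\[
\nu_{\ell j}=N_j(\tau_{\ell+1})-N_j(\tau_\ell),\qquad a_\ell=2^{\ell-L}/64 .
\]

\begin{lemma}\label{lem:seg}
If $T\ge2^{21}$, then $U_L\ge\sqrt{T/8}$, $L\le\log_2T$, and for $0\le\ell\le L$,
\[
U(\tau_\ell)\le2U_\ell,\qquad a_\ell U_\ell\le8H,\qquad\sum_j\big(N_j(\tau_\ell)-a_\ell N_j\big)_+\le H.
\]
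\end{lemma}

\begin{proof}
The definitions and the bound on the jumps of $U$ give $U_\ell/2\le U(\tau_\ell)\le2U_\ell$. Hence $U_L\ge U(1)/2\ge\sqrt{T/8}\ge512$, which also bounds $L$. Moreover $a_\ell U_\ell=U_L/64\le U(\tau^*)/64\le8H$.

Before $\tau^*$ we have $H(t)<U(t)/512$. Allowing for a jump at $\tau^*$,
\[
H(\tau^*)\le\sqrt2\,U(\tau^*)/512+1\le U_L/128 .
\]
A minimizing $\alpha$ in \eqref{eq:h} at time $\tau_\ell$ therefore satisfies $\alpha\le h(\tau_\ell)/U(\tau_\ell)\le a_\ell$. So the sum in the lemma is at most $h(\tau_\ell)\le H$.
\end{proof}

\subsection{Algorithm Description}

The algorithm uses weights $\omega_j$ and a number $d$, chosen in one of two ways:
\[
\text{(A)}\quad\omega_j=1,\ \ d=m;\qquad\qquad
\text{(B)}\quad\omega_j=\max_{\ell\le L}\frac{v_j(\tau_\ell)}{U(\tau_\ell)},\ \ d=L+1 .
\]
Choice (A) uses no information about the future. Both choices satisfy
\begin{equation}\label{eq:weights}
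v_j(\tau_\ell)\le\omega_jU(\tau_\ell)\quad(\ell\le L),\qquad\sum_j\omega_j\le d,\qquad\min\{m,L+1\}\le d.
\end{equation}
Set
\[
\theta=\frac1{8\log_2n},\qquad\sigma=\frac{2\sqrt n}{\theta},\qquad\Gamma_\ell=8\sigma dU_\ell .
\]

In Algorithm~\ref{alg}, the matrix $z^\ell$ records the part of the plan already carried out. A logarithmic barrier keeps every item under exploration. Raising the solution to the power $1+\theta$ then reduces the use of items whose weight is small. This last step is what removes the logarithm from the regret.

\begin{algorithm}[ht]
\caption{Online Re-solving Algorithm}\label{alg}
\textbf{Input}: rewards $r$, stocks $b$, totals $N_j$, the segments, and choice (A) or (B).\\
\textbf{Output}: an offer to each customer.
\begin{algorithmic}
\STATE Set $z^0=0$.
\FOR{$\ell=0,\dots,L$}
\STATE Let $S^\ell_{ij}$ count the purchases of item $i$ by type $j$ up to time $\tau_\ell$.
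\STATE Set $\hat P^\ell_{ij}=\min\{1,S^\ell_{ij}/z^\ell_{ij}\}$, with $0/0=0$, and for plans $x\ge z^\ell$ set
\[\hat F_\ell(x)=\sum_ir_i\min\Big\{b_i,\ \sum_j\big[S^\ell_{ij}+\hat P^\ell_{ij}(x_{ij}-z^\ell_{ij})\big]\Big\}.\]
\STATE For $q\ge0$ with $\sum_iq_{ij}=1$ for all $j$, write $x(q)_{ij}=z^\ell_{ij}+(N_j-N_j(\tau_\ell))q_{ij}$. Compute
\[q^\ell=\arg\max_q\Big\{\hat F_\ell(x(q))+\frac{\Gamma_\ell}{n}\sum_{i,j}\omega_j\log q_{ij}\Big\},\qquad x^\ell=x(q^\ell).\]
\STATE If $\ell<L$, set $\pi^\ell_{ij}=(q^\ell_{ij})^{1+\theta}/\sum_{i'}(q^\ell_{i'j})^{1+\theta}$. If $\ell=L$, set $\pi^L=q^L$.
\STATE For each type-$j$ customer in segment $\ell$, draw item $i$ with probability $\pi^\ell_{ij}$. Offer it if it is in stock, and otherwise offer nothing.
\STATE Set $z^{\ell+1}_{ij}=z^\ell_{ij}+\nu_{\ell j}\pi^\ell_{ij}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each of the $L+1$ programs is strictly concave and has a positive maximizer. Since $n^{-\theta}\le\sum_iq_{ij}^{1+\theta}\le1$ and $n^\theta=2^{1/8}$,
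\begin{equation}\label{eq:tilt}
(q^\ell_{ij})^{1+\theta}\le\pi^\ell_{ij}\le2^{1/8}(q^\ell_{ij})^{1+\theta}\qquad(\ell<L).
\end{equation}

\subsection{Upper Bound of Regret}

\begin{theorem}\label{thm:upper}
For any Poisson rates or fixed sequence, and any $r$, $b$ and $P$, Algorithm~\ref{alg} satisfies
\[
\reg\le
\begin{cases}
Cm^{7/2}n^2(\log n)^2\,H&\text{with choice (A)},\\
C\sqrt n\,(\log n)(\log2T)^3\,H&\text{with choice (B)}.
\end{cases}
\]
\end{theorem}

If $T<\max\{n,2^{21}\}$, then $\reg\le T\le C\sqrt n\,H$ by \eqref{eq:basic}. So assume $T\ge\max\{n,2^{21}\}$.

For the analysis, let a customer decide whether to buy the drawn item even when it is sold out, and count her decision in $S$. This alters $S^\ell$ and $\hat P^\ell$ only in the rows of sold-out items. Such a row contributes $r_ib_i$ to $\hat F_\ell(x)$ for all $x\ge z^\ell$ under either convention, so the algorithm's choices do not change. Its revenue is $\sum_ir_i\min\{b_i,\sum_jS^{L+1}_{ij}\}$, where $S^{L+1}$ is the count at time $1$.

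Put $M^\ell_{ij}=S^\ell_{ij}-P_{ij}z^\ell_{ij}$. Given the past, the counts added during a segment are independent Poisson variables in the Poisson model. In a fixed sequence they are multinomial within each type and independent across types. A multinomial moment generating function is at most that of independent Poisson variables with the same means, and $e^s-1-s\le s^2$ for $|s|\le1$. Conditioning segment by segment gives
\begin{equation}\label{eq:mgf}
\E\exp\Big(\sum_{i,j}\big(s_{ij}M^\ell_{ij}-s_{ij}^2z^\ell_{ij}\big)\Big)\le1\qquad\text{for deterministic }s_{ij}\in[-1,1].
\end{equation}
Let $G_\ell=\sum_i|\sum_jM^\ell_{ij}|$. Take $s_{ij}=\pm\sqrt{n/T}$, with one sign for each row, and sum over the $2^n$ choices of signs. This yields $\E\exp(G_\ell\sqrt{n/T})\le(2e)^n$, so
\begin{equation}\label{eq:G}
\|G_\ell\|_4\le C\sqrt{nT}\qquad(\ell\le L+1).
\end{equation}

We now bound, in turn, the error of the estimates, the loss of each computed plan, and the loss caused by the offers already made.

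\begin{lemma}\label{lem:est}
For $k<\ell\le L$ let $w^\ell_{kj}=\nu_{kj}/N_j(\tau_\ell)$, with $0/0=0$. For each $\ell\le L$ and $j$ there is a random variable $Y_{\ell j}\ge1$ with $\|Y_{\ell j}\|_4\le C$ such that, for all $i$,
\[
|\hat P^\ell_{ij}-P_{ij}|\le\frac{\sigma}{\sqrt{1+N_j(\tau_\ell)}}\Big(Y_{\ell j}+\sum_{k<\ell}\frac{w^\ell_{kj}}{nq^k_{ij}}\Big).
\]
\end{lemma}

\begin{proof}
Write $s=N_j(\tau_\ell)$. If $s=0$, take $Y_{\ell j}=1$. Otherwise $z=z^\ell_{ij}$ lies in $(0,s]$, and we define
\[
Z_i=|\hat P^\ell_{ij}-P_{ij}|\,\sqrt{1+s}\,(z/s)^{1/2+\theta}.
\]
If $z\le1$, then $Z_i\le\sqrt{z/s+z}\le\sqrt2$. If $z>1$, there is an integer $k\ge0$ with $A/2<z\le A$, where $A=2^{-k}s>1$. As $|\hat P^\ell_{ij}-P_{ij}|\le|M^\ell_{ij}|/z$, in this case
\[
Z_i\le2^{1-k\theta}|M^\ell_{ij}|/\sqrt A .
\]
For fixed $A\ge1$, using \eqref{eq:mgf} with a single nonzero entry $\pm A^{-1/2}$ gives $\Prob(|M^\ell_{ij}|\ge u\sqrt A,\ z\le A)\le2e^{1-u}$. Since $2^{k\theta}\ge1+k\theta\log2$, for $y\ge2$ we obtain
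\[
\Prob\big(\max_iZ_i>y\big)\le2n\sum_{k\ge0}\exp\big(1-2^{k\theta}y/2\big)\le\frac{Cn}{\theta}e^{-y/2}.
\]
Now $\log(n/\theta)\le C/\theta$, so $Y_{\ell j}=\max\{1,\theta\max_iZ_i\}^4$ satisfies $\|Y_{\ell j}\|_4\le C$.

Let $\rho=(1+\theta)(1/2+\theta)$. Then $\rho\le1/2+2\theta\le3/4$ and $n^\rho\le2\sqrt n$. The ratio $z/s$ is the weighted average $\sum_kw^\ell_{kj}\pi^k_{ij}$, so Jensen's inequality and \eqref{eq:tilt} give
\[
|\hat P^\ell_{ij}-P_{ij}|\sqrt{1+s}\le Z_i\sum_{k<\ell}w^\ell_{kj}(q^k_{ij})^{-\rho}\le\sigma\sum_{k<\ell}w^\ell_{kj}\,Y_{\ell j}^{1/4}(nq^k_{ij})^{-\rho}.
\]
To finish, use $Y^{1/4}u^\rho\le\max\{Y,u\}\le Y+u$ for $Y\ge1$ and $u>0$.
\end{proof}

The loss that can no longer be avoided at time $\tau_\ell$ is
\[
\phi_\ell=\min\{\Delta(x):x\text{ is a plan and }x\ge z^\ell\}.
\]
It is nondecreasing in $\ell$.

\begin{lemma}\label{lem:plan}
There are random variables $E_\ell\ge0$ and an absolute constant $C_0\ge1$ such that, with $B=C_0\sigma d^2H$,
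\[
\Delta(x^\ell)\le2\phi_\ell+E_\ell,\qquad\|a_\ell E_\ell\|_4\le B\qquad(0\le\ell\le L).
\]
\end{lemma}

\begin{proof}
For a plan $x\ge z^\ell$, measure how poorly $q^\ell$ explores it by
\[
D_{\ell j}(x)=\frac1{nN_j}\sum_i\frac{x_{ij}-z^\ell_{ij}}{q^\ell_{ij}},\qquad D_\ell(x)=\sum_j\omega_jD_{\ell j}(x).
\]
We can write $x=x(q)$, and then $x_{ij}-z^\ell_{ij}\le N_jq_{ij}$. The derivative of the algorithm's objective at $q^\ell$ in the direction $q-q^\ell$ is nonpositive. By concavity of $\hat F_\ell$ and \eqref{eq:weights}, this implies
\begin{equation}\label{eq:foc}
\Gamma_\ell D_\ell(x)\le\Gamma_\ell d+\hat F_\ell(x^\ell)-\hat F_\ell(x).
\end{equation}

Define
\[
\beta_{\ell k}=\frac1d\max_jw^\ell_{kj},\qquad\zeta_\ell=\frac{G_\ell}{\Gamma_\ell}+\frac1{4d}\sum_j\omega_jY_{\ell j}.
\]
The $\beta_{\ell k}$ are deterministic, and $\sum_{k<\ell}\beta_{\ell k}\le\min\{m,\ell\}/d\le1$. Lemmas~\ref{lem:seg} and~\ref{lem:est} and \eqref{eq:G} give $\|\zeta_\ell\|_4\le C$. Using Lemma~\ref{lem:est}, the inequality $z^k\le z^\ell$ for $k<\ell$, and $v_j(\tau_\ell)\le2\omega_jU_\ell$, we find
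\begin{equation}\label{eq:err}
\begin{aligned}
|\hat F_\ell(x)-F(x)|&\le G_\ell+\sum_{i,j}(x_{ij}-z^\ell_{ij})|\hat P^\ell_{ij}-P_{ij}|\\
&\le G_\ell+2\sigma U_\ell\sum_j\omega_j\Big(Y_{\ell j}+\sum_{k<\ell}w^\ell_{kj}D_{kj}(x)\Big)\\
&\le\Gamma_\ell\Big(\zeta_\ell+\frac14\sum_{k<\ell}\beta_{\ell k}D_k(x)\Big).
\end{aligned}
\end{equation}

Define recursively $\xi_\ell=d+2\zeta_\ell+\frac12\sum_{k<\ell}\beta_{\ell k}\xi_k$. Minkowski's inequality gives $\|\xi_\ell\|_4\le Cd$ for all $\ell$. We show by induction that
\begin{equation}\label{eq:ind}
D_\ell(x)\le\xi_\ell+2\Delta(x)/\Gamma_\ell\qquad\text{for all plans }x\ge z^\ell .
\end{equation}
Assume this for all $k<\ell$. Since $\Gamma_k\ge2\Gamma_\ell$, \eqref{eq:err} becomes
\[
|\hat F_\ell(x)-F(x)|\le\tfrac12\Gamma_\ell(\xi_\ell-d)+\tfrac14\Delta(x).
\]
Apply this to both $x$ and $x^\ell$ in \eqref{eq:foc} to get
\[
\Gamma_\ell D_\ell(x)+\tfrac34\Delta(x^\ell)\le\Gamma_\ell\xi_\ell+\tfrac54\Delta(x).
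\]
This proves \eqref{eq:ind}. Taking $x$ with $\Delta(x)=\phi_\ell$ also gives $\Delta(x^\ell)\le2\phi_\ell+E_\ell$ with $E_\ell=2\Gamma_\ell\xi_\ell$. The moment bound follows from $a_\ell U_\ell\le8H$.
\end{proof}

Adding up the losses of the $L$ segments gives the first bound in the next lemma. The second bound does not depend on $L$. It holds because one nearly optimal plan can usually accommodate the offers of all the segments together.

\begin{lemma}\label{lem:commit}
$\E\phi_L\le CB\min\{L,(mn)^{3/2}/\theta\}$.
\end{lemma}

\begin{proof}
\emph{Step 1: customers who arrive ahead of the rest.} Let $o_j=\max_{\ell\le L}(N_j(\tau_\ell)-a_\ell N_j)_+$. Lemma~\ref{lem:seg} gives $\sum_jo_j\le\min\{m,L+1\}H\le dH$. For $k<L$ put
\[
\nu'_{kj}=\begin{cases}0&\text{if }o_j>N_j/4,\\ \min\{\nu_{kj},a_{k+1}N_j\}&\text{otherwise,}\end{cases}
\qquad z'_{ij}=\sum_{k<L}\nu'_{kj}\pi^k_{ij}.
\]
In the first case $\sum_{k<L}(\nu_{kj}-\nu'_{kj})\le N_j\le4o_j$. In the second case, $N_j(\tau_{k+1})\le o_j+a_{k+1}N_j$ shows that $\nu_{kj}-\nu'_{kj}$ is at most the length of $[N_j(\tau_k),N_j(\tau_{k+1})]\cap[0,o_j]$, so the sum is at most $o_j$. Thus the entries of $z^L-z'$ are nonnegative and total at most $4dH$.

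Given a plan $x\ge z'$, raise to $z^L$ those entries that fall below it. In each column, remove the same total from the entries that exceed $z^L$, without going below $z^L$. This is possible because $\sum_iz^L_{ij}\le N_j$. Raising an entry does not decrease $F$, and each unit removed decreases it by at most $1$. Hence
\begin{equation}\label{eq:repair}
\phi_L\le\Delta(x)+4dH\qquad\text{for every plan }x\ge z'.
\end{equation}
If $o_j\le N_j/4$, then $N_j(\tau_k)\le N_j/2$, and so $q^k_{ij}\le2x^k_{ij}/N_j$. With \eqref{eq:tilt}, this gives for all $i$ and $j$
\begin{equation}\label{eq:dom}
z'_{ij}\le8N_j\sum_{k<L}a_k\Big(\frac{x^k_{ij}}{N_j}\Big)^{1+\theta}\le8\sum_{k<L}a_kx^k_{ij},\qquad\text{where }8\sum_{k<L}a_k\le\frac18 .
\end{equation}

\emph{Step 2: the first bound.} Apply \eqref{eq:repair} to the convex combination that gives weight $8a_k$ to $x^k$ and the remaining weight to $x^*$. By Lemma~\ref{lem:plan},
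\[
\phi_L\le4dH+\tfrac14\phi_L+8\sum_{k<L}a_kE_k .
\]
Therefore $\E\phi_L\le CBL$.

\emph{Step 3: the second bound.} Fix $u>0$. For each of the $mn$ coordinates, choose a plan that maximizes it subject to $\Delta\le u$, and let $y$ be the average of these plans. Then $y$ is deterministic, $\Delta(y)\le u$, and every plan $x$ with $\Delta(x)\le u$ satisfies $x\le mn\,y$.

Call $k<L$ \emph{good} if $\Delta(x^k)\le\max\{u,4\phi_L\}$, and \emph{bad} otherwise. For bad $k$, Lemma~\ref{lem:plan} gives $u<\Delta(x^k)\le2E_k$. The mixture of $x^k$ and $x^*$ with weight $u/\Delta(x^k)$ on $x^k$ has $\Delta\le u$. Consequently $x^k\le2mnE_k\,y/u$. The bad indices thus contribute at most
\[
V_{ij}=8N_j\sum_{k<L}a_k\min\Big\{1,\frac{2mnE_ky_{ij}}{uN_j}\Big\}^{1+\theta}
\]
to the first sum in \eqref{eq:dom}.

If $y_{ij}=0$, then $V_{ij}=0$. Otherwise put $s=2mnBy_{ij}/(uN_j)$. We have $\|a_kE_k\|_{2+2\theta}\le B$, and the $a_k$ double at each step, so
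\[
\frac{\|V_{ij}\|_2}{8N_j}\le\sum_{k:\,a_k\le s}a_k+s\sum_{k:\,a_k>s}\Big(\frac s{a_k}\Big)^\theta\le2s+\frac{s}{1-2^{-\theta}}\le\frac{Cs}\theta .
\]
By Markov's inequality and a union bound, the event $V\le y/2$ fails with probability at most $C(mn)^3B^2/(\theta u)^2$.

On that event, form the plan with weight $1/2$ on $y$, weight $8a_k$ on each good $x^k$, and the remaining weight on $x^*$. It dominates $z'$, so \eqref{eq:repair} gives
\[
\phi_L\le4dH+\tfrac12u+\tfrac18(u+4\phi_L),
\]
and hence $\phi_L\le8dH+2u$. We have shown that for every $u>0$,
\[
\Prob(\phi_L>8dH+2u)\le\min\Big\{1,\frac{C(mn)^3B^2}{\theta^2u^2}\Big\}.
\]
Integrating over $u$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $\pi^L=q^L$, we have $z^{L+1}=x^L$, and the revenue is at least $F(x^L)-G_{L+1}$. Recall that $a_L=1/64$. Lemmas~\ref{lem:plan} and~\ref{lem:commit}, together with \eqref{eq:G} and \eqref{eq:basic}, give
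\[
\reg\le2\E\phi_L+64B+C\sqrt{nT}\le C\sigma d^2\min\{L,(mn)^{3/2}/\theta\}\,H.
\]
For (A), substitute $d=m$ and use the second term of the minimum. For (B), substitute $d=L+1\le\log_2(2T)$ and use the first.
\end{proof}

\section{Online Problem with Unknown Rates}\label{sec:unknown}

A daily total is easier to forecast than a rate function. We now suppose that the platform knows the numbers $N_j$ and nothing else about the Poisson rates.

\subsection{Algorithm Description}

Let $\tilde N_j=\lfloor N_j\rfloor$, and discard the types with $\tilde N_j=0$. Keep the first $\tilde N_j$ customers of each remaining type, and offer nothing to all other customers. Run Algorithm~\ref{alg} with choice (A) on the kept customers, treating them as a fixed sequence with totals $\tilde N_j$. This can be done online, because choice (A) uses only the totals and the counts observed so far.

\subsection{Upper Bound of Regret}

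\begin{theorem}\label{thm:totals}
For all Poisson rates and all $r$, $b$ and $P$, this algorithm has $\reg\le Cm^4n^3H$.
\end{theorem}

\begin{proof}
If every type is discarded, then $\reg\le T<m$ and \eqref{eq:basic} suffices. Otherwise, condition on the arrivals, and append fictitious customers after time $1$ until each type has exactly $\tilde N_j$ kept customers. They do not affect the earlier decisions. After rescaling time, Theorem~\ref{thm:upper} applies to this sequence. We mark its quantities with a tilde and keep the original time scale in the notation.

Let $A_j(t)$ be the Poisson count of type $j$. Rounding the totals lowers $\OPT$ by at most $m$. The expected number of fictitious customers is at most $\sum_j\E|A_j(1)-N_j|\le\sqrt{mT}$. Hence
\begin{equation}\label{eq:reduce}
\reg\le m+\sqrt{mT}+Cm^{7/2}n^2(\log n)^2\,\E\tilde H .
\end{equation}

Let $\kappa$ be the least number at least $1$ such that, for all $j$ and $t\le1$,
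\[
A_j(t)\le2N_j(t)+\kappa,\qquad N_j(t)\le2A_j(t)+2\kappa .
\]
The processes $\exp(A_j(t)-(e-1)N_j(t))$ and $\exp((1-e^{-1})N_j(t)-A_j(t))$ are nonnegative martingales of mean $1$. The maximal inequality gives $\Prob(\kappa>y)\le2me^{-y}$ for $y\ge1$, so $\E\kappa\le C\log(2m)$.

For $t\le1$ and a kept type, $\tilde N_j(t)=\min\{A_j(t),\tilde N_j\}$ and $N_j/2\le\tilde N_j\le N_j$. It follows that $1+N_j(t)\le3\kappa(1+\tilde N_j(t))$, and so $\tilde U(t)\le\sqrt{3\kappa}\,U(t)$. Each kept type has $v_j(1)\ge1/\sqrt2$, so there are at most $\sqrt2H$ of them. Let $\alpha$ attain the minimum in \eqref{eq:h}. Using $4\alpha$ for the completed sequence,
\[
\tilde h(t)\le4\sqrt{3\kappa}\,\alpha U(t)+2\sum_j(N_j(t)-\alpha N_j)_++\sqrt2H\kappa\le9\kappa H .
\]
After time $1$, \eqref{eq:basic} gives $\tilde h\le\tilde U(1)\le\sqrt{3\kappa}\,H$. Thus $\E\tilde H\le CH\log(2m)$, and the theorem follows from \eqref{eq:reduce} and \eqref{eq:basic}.
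\end{proof}

\section{Lower Bound of Regret}\label{sec:lower}

We show that no algorithm does better, even if it knows the rates. In the hard instances, one group of customers must be served before the platform can tell whether another group will exhaust a scarce item.

\subsection{Indistinguishable Preferences}

Fix a time $t$ and put $\epsilon_j=1/(4\sqrt{1+N_j(t)})$. We say that type $j$ has \emph{parameter} $u_j\in[-1,1]$ if each of its customers carries an independent bit that equals $1$ with probability $1/2+\epsilon_ju_j$. Her purchase will be determined by this bit and the item offered.

\begin{lemma}\label{lem:tv}
Let $\mu_+$ and $\mu_-$ be probability measures on $[-1,1]$ whose moments agree up to order $k\ge0$. Consider the arrival times and bits of type $j$ up to time $t$. Their laws under $u_j\sim\mu_+$ and $u_j\sim\mu_-$ have total variation distance at most $0.6\cdot2^{-k}$.
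\end{lemma}

\begin{proof}
The likelihood ratio $\mathcal L_u$ of parameter $u$ to parameter $0$ is a product of factors $1\pm2\epsilon_ju$, one for each customer. Hence $\E_0[\mathcal L_u\mathcal L_{u'}]=\exp(4\epsilon_j^2N_j(t)uu')$, where $4\epsilon_j^2N_j(t)\le1/4$. By the Cauchy--Schwarz inequality, the square of twice the distance is at most
\[
\E_0\Big(\int\mathcal L_u\,d(\mu_+-\mu_-)\Big)^2\le\sum_{l>k}\frac{4^{-l}}{l!}\Big(\int u^l\,d(\mu_+-\mu_-)\Big)^2\le\frac43\,4^{-k}.\qedhere
\]
\end{proof}

The following is \cite[Lemma 1]{CL}, combined with Bernstein's estimate for polynomial approximation of $|u|$, which is quoted there.

\begin{lemma}\label{lem:CL}
For each even $k\ge2$ there are probability measures $\mu_\pm$ on $[-1,1]$ whose moments agree up to order $k$ and which satisfy $\int|u|\,d\mu_+-\int|u|\,d\mu_-\ge c/k$.
\end{lemma}

\subsection{Hard Instances}

\begin{theorem}\label{thm:lower}
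For all Poisson rates, $\MM(\lambda)\ge cH/m$. If $n\ge3$, then $\MM(\lambda)\ge cH/(\log2m)^2$.
\end{theorem}

\begin{proof}
All rewards will be $1$, and items that are not mentioned are never bought. For an algorithm and a set $\mathcal S$ of items, let $\pi_j(s,\mathcal S)$ be the probability, given the history before $s$, that a type-$j$ customer arriving at $s$ is offered an item of $\mathcal S$. The variable
\[
X_j(t,\mathcal S)=\int_0^t\lambda_j(s)\pi_j(s,\mathcal S)\,ds\in[0,N_j(t)]
\]
depends only on the history up to $t$. Its mean is the expected number of such offers by time $t$.

\emph{Step 1: unlimited stock.} Take $t=1$, let the stocks be infinite, and let the parameters $u_j$ be independent uniform signs. A customer accepts item $1$ exactly when her bit is $1$, and item $2$ exactly when it is $0$. Each type-$j$ customer who is not offered the better item for her type costs at least $2\epsilon_j$ in expectation. Writing $\E_\pm$ for expectation given $u_j=\pm1$, Lemma~\ref{lem:tv} with $k=0$ gives
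\[
\E_+[N_j-X_j(1,\{1\})]+\E_-X_j(1,\{1\})\ge0.4N_j .
\]
Averaging over the signs, we get
\begin{equation}\label{eq:bandit}
\MM\ge0.4\sum_j\epsilon_jN_j=U(1)/10\ge c .
\end{equation}

From now on fix $t$ with $h(t)=H$ and a maximizer $p$ in \eqref{eq:h}. Write $U=U(t)$ and $v_j=v_j(t)$, and recall that $U\ge H$.

\emph{Step 2: spending or saving.} Split the types into sets $I$ and $J$, and fix $\gamma\in(0,1]$. There is a fallback item with infinite stock, and a set $\mathcal S$ of one or two scarce items with equal stocks totalling $b$. A type $j\in I$ buys a scarce item with probability $\gamma p_j$ and the fallback with probability $\gamma p_j/2$. Types in $J$ buy only scarce items. Put
\[
Q=\sum_{j\in J}N_j\max_iP_{ij},\qquad W(s)=\gamma\sum_{j\in I}p_jN_j(s),\qquad X(s)=\gamma\sum_{j\in I}p_jX_j(s,\mathcal S).
\]
Then $W(1)\le\gamma U$, and both $X$ and $W-X$ are nondecreasing. In each construction below, the types in $J$ can be allocated so that their expected demand totals $Q$ and is divided equally among the scarce items.

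For a given $P$, the algorithm's expected revenue is at most
\[
\min\{b,Q+\E X(1)\}+\tfrac12\big(W(1)-\E X(1)\big).
\]
If $Q\ge b$, sending $I$ to the fallback shows that $\OPT\ge b+W(1)/2$, so the regret is at least $\E X(t)/2$. If $Q+W(1)\le b$, dividing $I$ equally among the scarce items shows that $\OPT\ge Q+W(1)$, so the regret is at least $(W(t)-\E X(t))/2$.

Suppose that there are two priors on the preferences of $J$, used with the same stocks, such that:
\begin{itemize}
\item under the first, $Q\ge b$ with probability at least $0.9$;
\item under the second, $Q+W(1)\le b$ with probability at least $0.9$;
\item the two laws of the history up to $t$ have total variation distance at most $0.6$.
\end{itemize}
Regret is always nonnegative, and $0\le X(t)\le W(t)$. The two average regrets therefore sum to at least $\frac12W(t)(1-0.6-0.2)$. Hence
\begin{equation}\label{eq:dilemma}
\MM\ge W(t)/20 .
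\end{equation}

\emph{Step 3: one type carries much of the uncertainty.} Suppose that $v_j\ge\eta U$ for some $j$ and some $\eta\in(0,1]$. We claim that $\MM\ge c\eta H$. By \eqref{eq:bandit} we may assume $\eta H\ge8$, so that $v_j\ge8$. If $p_jN_j(t)\ge H/2$, then $p_j\le U/N_j$ gives
\[
\frac{\eta H}2\le\frac{N_j(t)}{\sqrt{1+N_j(t)}}\le U(1),
\]
and \eqref{eq:bandit} again proves the claim.

Otherwise take $J=\{j\}$, $\gamma=\eta/8$, and one scarce item with stock $b=\lfloor N_j/2\rfloor$. A type-$j$ customer accepts it exactly when her bit is $1$. The two priors are $u_j=1$ and $u_j=-1$, so $Q=N_j/2\pm v_j/4$. Since $W(1)\le v_j/8$ and $v_j\ge8$, the first two conditions of Step 2 hold surely. The third follows from Lemma~\ref{lem:tv}. As $W(t)\ge\eta H/16$, the claim follows from \eqref{eq:dilemma}.

Some type always has $v_j\ge U/m$, so the first statement of the theorem is proved.

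\emph{Step 4: the uncertainty is spread over many types.} Let $n\ge3$, and let $k\ge2$ be the least even integer with $2^k\ge m$. Take $\mu_\pm$ from Lemma~\ref{lem:CL}, and put
\[
g=\int|u|\,d\mu_+-\int|u|\,d\mu_-\in\Big[\frac c{\log2m},1\Big],\qquad\eta=\frac{g^2}{2560}.
\]
It suffices to prove $\MM\ge cg^2H$. By Step 3 and \eqref{eq:bandit}, we may assume that $v_j<\eta U$ for every $j$ and that $gH\ge256$.

Adding types one at a time, partition them into three groups, each with $\sum v_j\ge U/4$. Let $I$ be a group with $\sum_{j\in I}p_jN_j(t)\ge H/3$. Name the other two $J_0$ and $J_1$ so that $\sum_{J_0}N_j\ge\sum_{J_1}N_j$, and let $J=J_0\cup J_1$.

There are two scarce items. Types in $J_0$ accept either one surely. A customer of a type in $J_1$ accepts the first exactly when her bit is $1$, and the second exactly when it is $0$. If each type in $J_1$ is sent to its better item, the two expected demands differ by at most $\sum_{J_1}N_j$. The types in $J_0$ can therefore equalize them, as Step 2 requires.

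Under the two priors, the parameters $u_j$ for $j\in J_1$ are independent with law $\mu_+$ or $\mu_-$, respectively. By Lemma~\ref{lem:tv}, the laws of the history up to $t$ have distance at most $0.6m2^{-k}\le0.6$. The variable $Q$ is a constant plus $\frac14\sum_{J_1}v_j|u_j|$. Its two means differ by at least $gU/16$, and its variance under either prior is at most $\eta U^2/16$. By Chebyshev's inequality, $Q$ is within $gU/64$ of its mean with probability at least $0.9$.

Let $\bar Q$ be the midpoint of the two means. Give each scarce item stock $\lfloor\bar Q/2\rfloor$, so that $\bar Q-2\le b\le\bar Q$, and take $\gamma=g/128$. When $Q$ is within $gU/64$ of its mean, we have $Q\ge b$ under the first prior, and
\[
Q+W(1)\le\bar Q-gU/128\le\bar Q-2\le b
\]
under the second. Finally $W(t)\ge gH/384$, so \eqref{eq:dilemma} completes the proof.
\end{proof}

\begin{remark}
The lower bounds also hold, with a smaller $c$, against the best online policy that knows $P$. In Step 1 that policy earns $\OPT$, so regret against it is at least $c\sqrt T$. In Steps 3 and 4 at most three items are ever bought. Drawing offers from $x^*$ gives each of them Poisson demand and earns at least $\OPT-\sqrt{3T}$. A weighted average of the two resulting bounds absorbs the term $\sqrt{3T}$.
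\end{remark}

\section{Minimax Regret and Examples}\label{sec:examples}

Theorems~\ref{thm:upper}, \ref{thm:totals} and~\ref{thm:lower} together give our main result.

\begin{theorem}\label{thm:main}
For all $m\ge1$, $n\ge2$ and all integrable rates with $T\ge1$,
\[
\frac cm\,H\le\MM(\lambda)\le Cm^4n^3\,H,
\]
and the upper bound is attained by an algorithm that knows the rates only through the totals $N_j$. If $n\ge3$, then also
\[
\frac c{(\log2m)^2}\,H\le\MM(\lambda)\le C\sqrt n\,(\log n)(\log2T)^3\,H.
\]
\end{theorem}

For constant rates, taking $\alpha=t$ in \eqref{eq:h} gives $H\le\sqrt{mT}$. The regret is then $\Theta(\sqrt T)$ for fixed $m$ and $n$, and at most $\sqrt{mnT}$ up to logarithms in general. More generally, fix a traffic profile and let the volume grow.

\begin{corollary}\label{cor}
Fix $m$, $n$ and functions $\psi_j\ge0$ whose integrals over $[0,1]$ are positive and sum to $1$. Let $\lambda_j=T\psi_j$ and $\Psi_j(t)=\int_0^t\psi_j$, and let $\Psi_{\min}$ and $\Psi_{\max}$ be the pointwise minimum and maximum of the $\Psi_j$. As $T\to\infty$,
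\begin{equation}\label{eq:profile}
\MM(\lambda)=\Theta\Big(\max_t\frac{T\,\Psi_{\max}(t)}{\sqrt{1+T\,\Psi_{\min}(t)}}\Big).
\end{equation}
In particular:
\begin{enumerate}
\item $\MM=o(T)$ if and only if $\Psi_{\min}(t)>0$ whenever $\Psi_{\max}(t)>0$.
\item $\MM=\Theta(\sqrt T)$ if and only if $\Psi_{\max}^2\le K\Psi_{\min}$ on $[0,1]$ for some constant $K$.
\item If $\Psi_j(t)=\Theta(t^{s_j})$ on $[0,1]$, with $s_j>0$, then $\MM=\Theta\big(T^{\max\{1/2,\ 1-s_{\min}/s_{\max}\}}\big)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In \eqref{eq:h}, the largest feasible value of $p_k$ is $\min\{1,U(t)/N_k\}$. Hence $h(t)$ lies between the largest and the sum of the $m^2$ numbers $N_k(t)\min\{1,v_j(t)/N_k\}$. The ratios $N_j/N_k$ are fixed, so Theorem~\ref{thm:main} gives \eqref{eq:profile}.

If $\Psi_{\min}(t)=0<\Psi_{\max}(t)$ for some $t$, then \eqref{eq:profile} is linear in $T$. Otherwise, for each $\varepsilon>0$, the function $\Psi_{\min}$ is bounded away from zero on the compact set $\{\Psi_{\max}\ge\varepsilon\}$. The maximum in \eqref{eq:profile} is then at most $\varepsilon T+O(\sqrt T)$. This proves the first statement.

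For the second, divide the ratio in \eqref{eq:profile} by $\sqrt T$. Wherever $\Psi_{\max}>0$, the result increases with $T$ to $\Psi_{\max}/\sqrt{\Psi_{\min}}$, which may be infinite.

For the third, the ratio is of order $Tt^{s_{\min}}$ for $t\le T^{-1/s_{\max}}$ and of order $\sqrt T\,t^{s_{\min}-s_{\max}/2}$ afterwards. Its order is therefore largest at $t=T^{-1/s_{\max}}$ or at $t=1$.
\end{proof}

The second condition holds whenever each $\psi_j$ lies between two positive constants, with no restriction on how fast it changes. For an example outside that class, let one type arrive at a constant rate and another at a rate proportional to $t^s$. The minimax regret is $\Theta(\sqrt T)$ for $0\le s\le1$ and $\Theta(T^{s/(s+1)})$ for $s>1$. In the borderline case $s=1$, the function $h$ is of order $\sqrt T$ on about $\log T$ different time scales, yet the regret carries no logarithm.

\section{Conclusion}\label{sec:conclusion}

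The cost of learning in this matching problem is governed by how far some customer types run ahead of the information available about the others. The number $H$ measures this, and it determines the minimax regret up to constants for fixed $m$ and $n$. It depends only on cumulative arrivals, so rapid variation of the rates is not in itself an obstacle. Knowing the rate functions, rather than only their totals, improves the worst-case regret by at most a factor depending on $m$ and $n$.

\section{Future Work}\label{sec:future}

We have not found the exact dependence on $n$ for every family of rates. The factor $\sqrt n$ in Theorem~\ref{thm:upper} cannot be removed in general, since a fixed sequence with one type and unlimited stock is an $n$-armed bandit, whose regret is of order at least $\sqrt{nT}$ for $T\ge n$ \cite{ACFS}. It may be unnecessary when the regret is caused mainly by late types. We also do not know whether the dependence on $m$ can be made logarithmic when only the totals are known. Finally, the constants in the algorithm were chosen to keep the proofs short, and we have not tuned or tested it numerically.

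\appendix
\section{Notations}\label{app}

\begin{center}
\begin{tabular}{r|l}
$n,\ m$ & numbers of items and customer types\\
$r_i,\ b_i,\ P_{ij}$ & reward, stock and purchase probability\\
$N_j(t),\ N_j,\ T$ & expected arrivals of type $j$ by time $t$, of type $j$ in total, and overall\\
$F,\ \Delta$ & value of a plan and its loss against $\OPT$\\
$v_j(t),\ U(t)$ & uncertainty in the demand of type $j$ and in total demand\\
$h(t),\ H$ & the quantity \eqref{eq:h} and its maximum\\
$\tau_\ell,\ \nu_{\ell j}$ & start of segment $\ell$ and its expected type-$j$ arrivals\\
$z^\ell,\ x^\ell$ & allocation made before segment $\ell$ and plan computed at its start\\
$q^\ell,\ \pi^\ell$ & solution of the barrier program and offer probabilities\\
$\phi_\ell$ & least loss of a plan that extends $z^\ell$
\end{tabular}
\end{center}

\begin{thebibliography}{99}

\bibitem{Monster} A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, and R. Schapire, \emph{Taming the monster: A fast and simple algorithm for contextual bandits}, ICML, 2014.

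\bibitem{ADL} S. Agrawal, N. R. Devanur, and L. Li, \emph{An efficient algorithm for contextual bandits with knapsacks, and an extension to concave objectives}, COLT, 2016.

\bibitem{AB} J.-Y. Audibert and S. Bubeck, \emph{Minimax policies for adversarial and stochastic bandits}, COLT, 2009.

\bibitem{ACFS} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire, \emph{The nonstochastic multiarmed bandit problem}, SIAM J. Comput., 32 (2002), pp. 48--77.

\bibitem{BLS} A. Badanidiyuru, J. Langford, and A. Slivkins, \emph{Resourceful contextual bandits}, COLT, 2014.

\bibitem{BCKZ} A. Boskovic, Q. Chen, D. Kufel, and Z. Zhou, \emph{Online learning and matching for resource allocation problems}, arXiv:1911.07409, 2019.

\bibitem{BW} P. Bumpensanti and H. Wang, \emph{A re-solving heuristic with uniformly bounded loss for network revenue management}, Management Sci., 66 (2020).

\bibitem{CL} T. T. Cai and M. G. Low, \emph{Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional}, Ann. Statist., 39 (2011), pp. 1012--1041.

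\bibitem{Chen} Z. Chen, R. Ai, M. Yang, Y. Pan, C. Wang, and X. Deng, \emph{Contextual decision-making with knapsacks beyond the worst case}, NeurIPS, 2024.

\bibitem{CMSW} W. C. Cheung, W. Ma, D. Simchi-Levi, and X. Wang, \emph{Inventory balancing with online learning}, Management Sci., 68 (2022).

\bibitem{FJW} Y. Feng, J. Jiang, and Y. Wang, \emph{Non-stationary online resource allocation: Learning from a single sample}, arXiv:2602.18114, 2026.

\bibitem{ISSS} N. Immorlica, K. A. Sankararaman, R. Schapire, and A. Slivkins, \emph{Adversarial bandits with knapsacks}, FOCS, 2019.

\bibitem{JK} S. Jasin and S. Kumar, \emph{A re-solving heuristic with bounded revenue loss for network revenue management with customer choice}, Math. Oper. Res., 37 (2012).

\bibitem{LNS} O. Lepski, A. Nemirovski, and V. Spokoiny, \emph{On estimation of the $L_r$ norm of a regression function}, Probab. Theory Related Fields, 113 (1999).

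\bibitem{LJL} S. Liu, J. Jiang, and X. Li, \emph{Non-stationary bandits with knapsacks}, arXiv:2205.12427, 2022.

\bibitem{LC} L. Lyu and W. C. Cheung, \emph{Online resource allocation: Bandits feedback and advice on time-varying demands}, arXiv:2302.04182, 2023.

\bibitem{SX} D. Simchi-Levi and Y. Xu, \emph{Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability}, Math. Oper. Res., 47 (2022).

\bibitem{SZSF} A. Slivkins, X. Zhou, K. A. Sankararaman, and D. J. Foster, \emph{Contextual bandits with packing and covering constraints: A modular Lagrangian approach via regression}, arXiv:2211.07484, 2022.

\bibitem{VBG} A. Vera, S. Banerjee, and I. Gurvich, \emph{Online allocation and pricing: Constant regret via Bellman inequalities}, Oper. Res., 69 (2021).

\bibitem{ZQC} X. Zhang, H. Qin, and M. C. Chou, \emph{Online resource allocation with non-stationary customers}, ICML, 2024.

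\end{thebibliography}

\end{document}
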